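# Two Hooks Suffice: Low-Dimensional Irreducible Features for Higher-Order Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far irreducible representations can reduce the dimension of the intermediate features of higher-order graph networks, a possibility raised by Sverdlov, Springer and Dym. On graphs with $n$ vertices, the $(k+1)$-IGN stores $n^{k+1}$ numbers per channel, and the equally expressive folklore network stores $n^k\approx k!\binom nk$. We show that a total of $4^k\binom nk$ is enough. Our features contain only irreducibles whose Young diagram, after the first row is deleted, consists of at most two hooks. The construction rests on a new result about permutation groups: every subgroup of $S_k$ is the stabilizer of a vector in the sum of the double hook representations.

We then prove a lower bound for all networks whose layers have bounded order, regardless of their depth, precision and nonlinearities. To match the $(k+1)$-IGN on large graphs, they need features of dimension $\Omega(2^k/\sqrt k)\binom nk$, and two hooks cannot be replaced by one. The optimal feature dimension is therefore $2^{\Theta(k)}\binom nk$.

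## 1 Introduction

Higher-order graph networks gain expressive power by attaching features to tuples of vertices. The standard example is the invariant graph network (IGN) of Maron et al. (2019a). The $(k+1)$-IGN works with tensors of order $k+1$, and separates exactly the graphs that the folklore $k$-dimensional Weisfeiler–Leman test ($k$-FWL) separates. Folklore networks achieve the same with tensors of order $k$ (Maron et al., 2019b; Azizian & Lelarge, 2021). To our knowledge, these $n^k$-dimensional features are the smallest that were known to give this expressive power.

Sverdlov, Springer & Dym (2025) derived the layers of the 2-IGN by decomposing $\mathbb R^{n\times n}$ into irreducibles. In their conclusion, they remark that irreducibles might also lead to models whose intermediate features have lower dimension than those of higher-order IGNs. Discarding irreducible components certainly lowers the dimension. The question is how much can be discarded without losing expressive power.

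In this paper, we answer this question up to the base of an exponential in $k$. The natural unit of dimension is $\binom nk$, one number for each set of $k$ vertices. For large $n$, a tensor of order $k$ costs about $k!$ units. Keeping just one copy of each of its irreducibles still costs at least about $\sqrt{k!}$ units. We show that the true cost is only exponential in $k$, and that for large $k$ almost all irreducibles can be dropped. Our results are as follows.

- We prove that every subgroup of $S_k$ is the stabilizer of a vector in one explicit representation of dimension at most $4^k$, the sum of the double hooks (Corollary 4.2).
- We use this representation to build a network with feature dimension at most $4^k\binom nk$ that simulates one round of $k$-FWL per layer (Theorem 4.3).
- We prove that networks of any bounded order need $\Omega(2^k/\sqrt k)$ units to match the $(k+1)$-IGN, and that single hooks do not suffice (Theorem 5.2).

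## 2 Related work

**Smaller Higher-Order Networks.** Morris et al. (2019) and Zhao et al. (2022) save a factor of about $k!$ by attaching features to unordered sets or multisets. Our lower bound shows that, for $k\ge3$, features on $k$-sets cannot match the $(k+1)$-IGN. Feng et al. (2023) keep features on $k$-tuples, but let a layer aggregate over several vertices at once. Our lower bound allows such layers. We formulate it in the tensor language of Geerts & Reutter (2022).

**Irreducibles in Permutation Equivariant Networks.** Thiede et al. (2020) and Sverdlov et al. (2025) use irreducibles to describe linear layers. Gibson et al. (2024) study how activations mix different irreducibles, and Shayestehfar (2026) builds a model on unordered triples from this viewpoint. These works do not determine the feature dimension needed for a given level of the Weisfeiler–Leman hierarchy.

**Colorings and Permutation Groups.** Horváth et al. (2015) study which permutation groups are determined by their orbits on colorings. No fixed number of colors determines all groups, as the alternating groups show. We prove that four colors do, provided that two of them anticommute. The proof uses the classification of primitive groups by distinguishing number (Cameron et al., 1984; Seress, 1997; Dolfi, 2000). Its induction over blocks adapts the method that Seress (1996) and Dolfi (2000) use to find colorings with trivial stabilizer.

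## 3 Preliminaries

Throughout, $n>k\ge2$, graphs are simple and undirected with vertex set $[n]$, and representations are real. We write $U^K$ for the vectors of $U$ fixed by a group $K$. Standard facts about representations of $S_n$ can be found in Fulton & Harris (1991).

**Irreducible features.** Let $[\mu]$ be the irreducible representation of $S_m$ associated with a partition $\mu\vdash m$. We call $\mu$ a *hook* if $\mu_2\le1$, and a *double hook* if $\mu_3\le2$. We write the irreducibles of $S_n$ as $\mathbf V_\mu=[(n-m,\mu)]$, and say that $\mathbf V_\mu$ has *shape* $\mu$ and *level* $m$. Tensors of order $r$ contain only levels up to $r$. For fixed $\mu$, the hook length formula gives

$$\dim \mathbf V_\mu=(1+o(1))\dim[\mu]\binom nm\qquad(n\to\infty).\tag{1}$$

Let $[n]^{(m)}$ be the set of injective $m$-tuples, and write $(x\pi)_i=x_{\pi(i)}$. For a representation $U$ of $S_m$, define

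$$\mathcal F(U)=\{F:[n]^{(m)}\to U \mid F(x\pi)=\pi^{-1}F(x)\text{ for all }\pi\in S_m\}.\tag{2}$$

The group $S_n$ acts on $\mathcal F(U)$ by relabeling vertices. An element is specified by one vector of $U$ per $m$-set, so $\dim\mathcal F(U)=\dim U\binom nm$. We view it as a tensor with $\dim U$ channels that vanishes on non-injective tuples. By Pieri's rule, $\mathcal F([\mu])$ contains $\mathbf V_\mu$ whenever the latter is defined, and the shapes of its other constituents are contained in $\mu$.

**Networks of bounded order.** An *expression* in some tensors is built from their entries $X(z_1,\dots,z_m)$ and from equality tests $1[z=z']$, where the variables range over $[n]$. The allowed operations are applying an arbitrary function $\mathbb R^a\to\mathbb R$ and summing over a variable. The *depth* of an expression is its largest number of nested sums.

A *network of order $r$* starts from the adjacency matrix $X_0=A$ and computes tensors $X_1,X_2,\dots$, the last of which is a scalar. Each $X_t$ has at most $r$ indices and any number of channels. Each channel of $X_{t+1}$ is an expression of depth at most $r$ in $A$ and the channels of $X_t$. The functions, the number of channels and the number of layers may all depend on $n$.

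An equivariant linear map on tensors of order $m$ is an expression of depth $m$, since its coefficients depend only on equality patterns. The definition therefore includes IGNs. It also includes folklore networks, tensor product nonlinearities of bounded degree, and layers that lift their input to tensors of bounded order, apply an activation, and project back.

Let $\mathcal U_t$ be the span of the values of $X_t$ over all graphs on $[n]$. This is a representation of $S_n$. The *feature dimension* of the network is $\max_{t\ge1}\dim\mathcal U_t$, and the network *uses* the irreducibles that occur in these spaces. Thus we count all channels passed between layers, but not the temporary values inside a layer.

**The Weisfeiler–Leman test.** For $x\in[n]^k$, let $c_0(x)$ record the equalities and adjacencies among the entries of $x$. Let $x[z/i]$ be $x$ with its $i$-th entry replaced by $z$, and put

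$$c_{t+1}(x)=\Big(c_t(x),\ \{\!\{(c_t(x[z/1]),\dots,c_t(x[z/k])) : z\in[n]\}\!\}\Big).\tag{3}$$

The test $k$-FWL separates two graphs if their histograms of $c_t$ differ for some $t$. This happens if and only if some $(k+1)$-IGN separates them (Maron et al., 2019b; Geerts & Reutter, 2022). It is also equivalent to separation by a sentence of counting logic with $k+1$ variables (Cai et al., 1992).

## 4 Networks with double hook features

Reordering a tuple gives an action of $S_k$ on the colors $c_t$. To store these colors in $\mathcal F(U)$, we will embed the set of colors equivariantly in $U$. Each color must then go to a vector with the same stabilizer. We therefore look for a small representation in which every subgroup is a stabilizer.

### 4.1 Every subgroup is a stabilizer

Our representation is

$$D_k=\bigoplus_{\mu\vdash k,\ \mu_3\le2}[\mu].$$

It is convenient to work in a larger space with the same constituents. Let $W$ be a $\mathbb Z_2$-graded vector space with a basis indexed by four colors. Colors $1,2$ are even and colors $3,4$ are odd. For a finite set $\Omega$, let $T(\Omega)=W^{\otimes\Omega}$. The group $\mathrm{Sym}(\Omega)$ permutes the factors, and interchanging two odd vectors introduces a minus sign.

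Concretely, $T(\Omega)$ has a basis $e_\kappa$ indexed by the colorings $\kappa:\Omega\to\{1,2,3,4\}$, and $ge_\kappa=\pm e_{g\kappa}$. When $g$ fixes $\kappa$, the sign is that of the permutation which $g$ induces on the points of odd color. By the hook theorem of Berele & Regev (1987), the constituents of $T(\Omega)$ are exactly the double hooks. In particular,

$$\dim D_k\le4^k.$$

**Theorem 4.1.** *Let $K\le H\le\mathrm{Sym}(\Omega)$. If $T(\Omega)^K=T(\Omega)^H$, then $K=H$.*

The proof is in Appendix A. It contracts the minimal blocks of one orbit of $H$ to points. The key observation is that the space $T(B)$ of a block is large enough to detect the action inside $B$ and, at the same time, to supply a new copy of $W$ for the contracted point. As a result, the number of colors does not grow during the induction.

**Corollary 4.2.** *Every subgroup of $S_k$ is the stabilizer of a vector in $D_k$. Every finite $S_k$-set has an equivariant injection into $D_k$.*

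*Proof.* Let $K\le S_k$. The spaces $D_k$ and $T([k])$ have the same constituents. Hence Theorem 4.1 shows that $D_k^H$ is a proper subspace of $D_k^K$ for every $H>K$. A vector of $D_k^K$ outside these finitely many subspaces has stabilizer $K$.

It follows that each transitive $S_k$-set is isomorphic to an orbit in $D_k$. We can make finitely many such orbits disjoint by translating them along the trivial summand of $D_k$. ∎

### 4.2 The network

All intermediate features of our network lie in $\mathcal F(D_k)$. The first feature at $x$ is a function of the entries $A(x_i,x_j)$. Each subsequent layer is given by two MLPs, $\phi:D_k^k\to\mathbb R$ and $\rho:D_k\times\mathbb R\to D_k$. It maps $F$ to $F^+$, where

$$\Phi(x)=\sum_{z\notin x}\phi\big(F(x[z/1]),\dots,F(x[z/k])\big),\qquad
F^+(x)=\frac1{k!}\sum_{\pi\in S_k}\pi\cdot\rho\big(F(x\pi),\Phi(x\pi)\big).\tag{4}$$

This is a folklore layer followed by the projection onto $\mathcal F(D_k)$, so $F^+$ satisfies (2) for any $\phi$ and $\rho$. The output of the network is $\psi(\sum_x\theta(F(x)))$, for two further MLPs $\theta,\psi$.

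The tensor $\Phi$ never has to be stored. We take one ordering $x$ of each $k$-set and accumulate the terms of $F^+(x)$ one at a time. A layer evaluates $\phi$ at most $n^{k+1}$ times, as an ordinary folklore layer does.

**Theorem 4.3.** *Every invariant function on $n$-vertex graphs that is computed by a $(k+1)$-IGN is computed exactly by a network of the form (4). This network has order $k$, uses only irreducibles of level at most $k$ and double hook shape, and has feature dimension at most $\dim D_k\binom nk\le4^k\binom nk$.*

*Proof.* The second sentence follows from Section 3, since a partition contained in a double hook is a double hook.

For the first sentence, we begin by checking that $c_t(x)$ determines $c_t(x\sigma)$ for every map $\sigma:[k]\to[k]$. This is clear for $t=0$. Given $i$, choose $l\notin\sigma([k]\setminus\{i\})$, and let $\sigma'$ be $\sigma$ with its value at $i$ changed to $l$. Then $(x\sigma)[z/i]=x[z/l]\sigma'$, and the induction step follows from (3).

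Let $\mathcal C_t$ be the finite set of colors $c_t(x)$ of injective tuples, over all graphs on $[n]$. The observation above has three consequences.

1. The rule $\pi^{-1}c_t(x)=c_t(x\pi)$ defines an action of $S_k$ on $\mathcal C_t$.
2. The terms of (3) in which $z$ is an entry of $x$ are determined by $c_t(x)$.
3. The histogram of $c_t$ on injective tuples determines the full histogram. Indeed, the tuples with a given equality pattern are the tuples $x\sigma$, for a fixed $\sigma$ and injective $x$, and each arises equally often.

By Corollary 4.2, there are equivariant injections $\iota_t:\mathcal C_t\to D_k$. Then $F_t=\iota_t\circ c_t$ lies in $\mathcal F(D_k)$, and we take $F_0$ as the first feature. To compute $F_{t+1}$ from $F_t$, enumerate $\iota_t(\mathcal C_t)^k$ and let $\phi$ send its $j$-th element to $n^j$. All multiplicities are less than $n$, so $\Phi(x)$ determines the part of the multiset in (3) with $z\notin x$. By the second consequence, we can choose $\rho$ so that $\rho(F_t(x),\Phi(x))=F_{t+1}(x)$. Every term of the average in (4) then equals $F_{t+1}(x)$.

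There are finitely many graphs on $[n]$. So for some $t$, the histogram of $c_t$ determines the $k$-FWL class of a graph, and hence the value of the given function. By the third consequence, the same positional encoding provides $\theta$ and $\psi$ that output this value. All our functions are prescribed only on finite sets, so ReLU MLPs realize them exactly. ∎

**Examples.**

1. **Matrices.** For $k=2$, the space $\mathcal F(D_2)$ is isomorphic to the matrices with zero diagonal. Its level 2 constituents are the spaces $\mathcal V_5$ and $\mathcal V_6$ of Sverdlov et al. (2025).
2. **Small orders.** For $k\le8$, every partition of $k$ is a double hook, and the saving comes from keeping each one only once. For $k=3,\dots,8$, we store $4,10,26,76,232,764$ numbers per $k$-set. One channel of a folklore network stores $6,24,120,720,5040,40320$.
3. **Large orders.** The first shape to be dropped is $(3,3,3)$. In general, we keep $O(k^3)$ of the $e^{\Theta(\sqrt k)}$ irreducibles of level $k$.

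## 5 Lower bounds for networks of bounded order

We now ask whether more powerful layers could work with much smaller features. Let $H\le S_{k-1}\le S_k$, let $q$ be a prime, and let $\chi:H\to\mathbb Z_q$ be a homomorphism. Put $\omega=e^{2\pi\mathrm i/q}$. We say that $\mu\vdash k$ *carries* $\chi$ if the complexification of $[\mu]$ contains a vector $v\ne0$ with $hv=\omega^{\chi(h)}v$ for all $h\in H$.

**Theorem 5.1.** *Fix $r\ge k\ge2$, and $H,\chi$ as above. For all sufficiently large $n$, there are two $n$-vertex graphs with the following properties. Some $(k+1)$-IGN separates them. Every network of order $r$ that separates them uses an irreducible of level greater than $k$, or one of level $k$ whose shape carries $\chi$.*

The proof is in Appendix B. To separate the two graphs, a network must transport a value in $\mathbb Z_q$ along a long path, using features on $k$-tuples. Automorphisms of the graphs reorder these tuples by $h\in H$ while adding $\chi(h)$ to the value. A feature that does not carry $\chi$ therefore loses the value, and the path is too long to cross in one layer.

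Let $\Delta_{k,r}(n)$ be the least $d$ such that any two $n$-vertex graphs separated by a $(k+1)$-IGN are separated by a network of order $r$ and feature dimension at most $d$. The following theorem combines our two bounds.

**Theorem 5.2.** *Fix $r\ge k\ge3$.*

*(a) As $n\to\infty$,*

$$(1-o(1))\binom{k-2}{\lfloor k/2\rfloor}\binom nk\ \le\ \Delta_{k,r}(n)\ \le\ 4^k\binom nk .$$

*(b) Let $n$ be sufficiently large. Suppose that a network of order $r$ uses only levels up to $k$, and separates all pairs of $n$-vertex graphs that $(k+1)$-IGNs separate. Then it uses a shape with at least $\lfloor(k-1)/4\rfloor$ boxes outside its first row and column. In particular, hook shapes do not suffice when $k\ge5$.*

*Proof.* (a) The upper bound is Theorem 4.3. For the lower bound, put $b=\lfloor k/2\rfloor$ and $H=S_{k-1-b}\times S_b$, and let $\chi:H\to\mathbb Z_2$ be the parity of the second factor. Inducing $(-1)^\chi$ to $S_{k-1}$ gives

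$$\Lambda^b\mathbb R^{k-1}\cong\Lambda^bV\oplus\Lambda^{b-1}V,$$

where $V$ is the $(k-2)$-dimensional space of zero-sum vectors. Both summands are irreducible. If $\mu$ carries $\chi$, then by Frobenius reciprocity the restriction of $[\mu]$ to $S_{k-1}$ contains one of them. Hence

$$\dim[\mu]\ge\min\left\{\binom{k-2}{b},\binom{k-2}{b-1}\right\}=\binom{k-2}{b}.$$

By (1), irreducibles of levels $k+1,\dots,r$ have dimension $\Omega(n^{k+1})$. The bound now follows from Theorem 5.1 and (1).

(b) Let $t=\lfloor(k-1)/4\rfloor$, which we may assume is positive. Let $H=A_4^t$ act on $t$ disjoint 4-sets, and let $\chi:H\to\mathbb Z_3$ be nontrivial on every factor. By Theorem 5.1, the network uses a shape $\mu\vdash k$ that carries $\chi$, say on the vector $v$.

A hook restricts to a sum of hooks of $S_4$. Each of these restricts to the trivial or the three-dimensional irreducible of $A_4$. Thus no hook contains a nontrivial one-dimensional complex representation of $A_4$.

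Let $\pi\in S_k$. The image under $\pi$ of one of the 4-sets avoids the last $t-1$ points. The alternating group on this image lies in $S_{k-t+1}$ and acts on $\pi v$ by a nontrivial character. So $\pi v$ has no component in any hook of $S_{k-t+1}$. The vectors $\pi v$ span the complexification of $[\mu]$, so the restriction of $[\mu]$ to $S_{k-t+1}$ contains no hook. By the branching rule, the first row and column of $\mu$ together have at most $k-t$ boxes. ∎

**Unordered sets.** Features indexed by sets of at most $k$ vertices use only shapes with at most one row. For $k\ge3$, these do not carry the parity homomorphism of $H=S_2$. By Theorem 5.1, such features cannot match the $(k+1)$-IGN on large graphs, with any number of channels and with layers of any fixed order.

**Conclusion.** Irreducible features reduce the dimension needed to match the $(k+1)$-IGN from about $k!\binom nk$ to $2^{\Theta(k)}\binom nk$, and no architecture of bounded order improves on this growth. The base of the exponential lies between 2 and 4, and we have not determined it. Our upper bound concerns unweighted graphs and does not control the size or precision of the MLPs. It would be interesting to know what saving is possible for real edge weights, and how the layer (4) behaves in training.

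## References

- W. Azizian and M. Lelarge. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.
- A. Berele and A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Adv. Math.* 64, 1987.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- P. J. Cameron, P. M. Neumann and J. Saxl. On groups with no regular orbits on the set of subsets. *Arch. Math.* 43, 1984.
- A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.
- A. Devillers, S. Harper and L. Morgan. The distinguishing number of quasiprimitive and semiprimitive groups. arXiv:1808.08705, 2019.
- S. Dolfi. Orbits of permutation groups on the power set. *Arch. Math.* 75, 2000.
- J. Feng et al. Extending the design space of graph neural networks by rethinking folklore Weisfeiler-Lehman. *NeurIPS*, 2023.
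- W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.
- M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- F. Geerts and J. L. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
- J. Gibson, D. Tubbenhauer and G. Williamson. Equivariant neural networks and piecewise linear representation theory. arXiv:2408.00949, 2024.
- E. K. Horváth, G. Makay, R. Pöschel and T. Waldhauser. Invariance groups of finite functions and orbit equivalence of permutation groups. *Open Math.* 13, 2015.
- H. Maron, H. Ben-Hamu, N. Shamir and Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019a.
- H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019b.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
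- Á. Seress. The minimal base size of primitive solvable permutation groups. *J. London Math. Soc.* 53, 1996.
- Á. Seress. Primitive groups with no regular orbits on the set of subsets. *Bull. London Math. Soc.* 29, 1997.
- M. Shayestehfar. Nonlinear maps between irreducible representations in graph neural networks. arXiv:2610.41059, 2026.
- Y. Sverdlov, I. Springer and N. Dym. Revisiting multi-permutation equivariance through the lens of irreducible representations. *ICLR*, 2025.
- E. H. Thiede, T. S. Hy and R. Kondor. The general theory of permutation equivariant neural networks and higher order graph variational encoders. arXiv:2004.03990, 2020.
- L. Zhao, L. Härtel, N. Shah and L. Akoglu. A practical, progressively-expressive GNN. *NeurIPS*, 2022.

## A Proofs for permutation groups

We call a subgroup of $\mathrm{Sym}(B)$ a *giant* if $|B|\ge5$ and it contains $\mathrm{Alt}(B)$. A nontrivial normal subgroup of a giant is a giant. We use the following result, which depends on the classification of finite simple groups.

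**Theorem** (Seress, 1997; Dolfi, 2000; see Devillers et al., 2019, Corollary 4). *If $L\le\mathrm{Sym}(B)$ is primitive and does not contain $\mathrm{Alt}(B)$, then some coloring of $B$ with at most four colors has trivial stabilizer in $L$.*

The conclusion is obvious when $|B|\le4$, so it holds for every primitive group that is not a giant.

Grouping the colorings $\kappa$ of $B$ according to the set $S=\kappa^{-1}\{1,3\}$ gives

$$T(B)\cong\bigoplus_{S\subseteq B}\Lambda\mathbb R^S\otimes\Lambda\mathbb R^{B\setminus S}.\tag{5}$$

Here $\Lambda$ denotes the full exterior algebra, and parity is the exterior degree modulo 2. The group $\mathrm{Sym}(B)$ permutes the summands. The summand of $S$ is isomorphic to $\Lambda\mathbb R^B$ as a representation of the stabilizer of $S$. Thus the trace of $g$ on $T(B)$ is the number of subsets it fixes times $\det(1+g)$. Each cycle of $g$ contributes a factor $0$ or $2$ to this determinant, so the character of $T(B)$ is nonnegative.

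### A.1 A single block

**Lemma A.1.** *Let $K\le H\le\mathrm{Sym}(B)$ with $T(B)^K=T(B)^H$. If $H$ is a giant, then so is $K$.*

*Proof.* Let $d=|B|$. If $d\le8$, every irreducible occurs in $T(B)$. Then $K$ and $H$ have the same fixed vectors in the regular representation of $\mathrm{Sym}(B)$, so $K=H$.

Let $d\ge9$. The colorings with one point of color 2, one of color 3 and all others of color 1 span the permutation module on ordered pairs of distinct points. Hence $K$ is 2-transitive, and so primitive. Suppose that it is not a giant, and take a 4-coloring $\kappa$ with trivial stabilizer in $K$.

Suppose first that two color classes have at least two points each. Rename the colors so that one of these classes is even and the other is odd. Let $h$ be the product of two transpositions, one in each class. Then $h\in H$ and $he_\kappa=-e_\kappa$. The $K$-fixed vector $\sum_{g\in K}ge_\kappa$ has coefficient 1 at $e_\kappa$, so it is not fixed by $h$. This is a contradiction.

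Otherwise, the pointwise stabilizer in $K$ of at most three points is trivial, so $|K|\le d^3$. Since the character is nonnegative and $d\ge9$,

$$\dim T(B)^K\ge4^d/d^3>8d.$$

On the other hand, the argument with $h$ shows that a coloring can appear in an $H$-fixed vector only if both even classes, or both odd classes, have size at most one. Each alternative leaves $(d+1)+2d+(d-1)=4d$ choices for the four class sizes. Since $d>4$, the group $\mathrm{Alt}(B)$ is transitive on the colorings with given class sizes. Hence $\dim T(B)^H\le8d$, again a contradiction. ∎

Let $L\le\mathrm{Sym}(B)$. We call a nonempty $L$-set $X$ *admissible* if the even and odd parts of $T(B)$ each contain two copies of the permutation module $\mathbb R[X]$. Equivalently, there is a parity-preserving $L$-equivariant embedding

$$W\otimes\mathbb R[X]\hookrightarrow T(B),\tag{6}$$

where $L$ acts trivially on $W$ and $\mathbb R[X]$ is even.

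**Lemma A.2.** *Let $d=|B|\ge2$. The following $L$-sets are admissible:*

*(a) the regular $L$-set, provided that some 4-coloring of $B$ has trivial stabilizer in $L$;*

*(b) the set of $j$-subsets of $B$, for $0<j<d$;*

*(c) the two-element set $\mathrm{Sym}(B)/\mathrm{Alt}(B)$.*

*Proof.* Let $B=S\sqcup S'$ with both parts nonempty, and let $Y=\mathrm{Sym}(S)\times\mathrm{Sym}(S')$. Write $V_S$ for the zero-sum subspace of $\mathbb R^S$, and set

$$R_S=\mathrm{Ind}_Y^{\mathrm{Sym}(B)}(\Lambda V_S\otimes\Lambda V_{S'}).$$

Since $\mathbb R^S=\mathbb R\oplus V_S$, we have

$$\Lambda^a\mathbb R^S\cong\Lambda^aV_S\oplus\Lambda^{a-1}V_S.\tag{7}$$

So the even and odd parts of $\Lambda\mathbb R^S$ are both isomorphic to $\Lambda V_S$, and likewise for $S'$. By (5), the even and odd parts of $T(B)$ each contain two copies of $R_S$. It therefore suffices to embed $\mathbb R[X]$ in some $R_S$.

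Let $\kappa$ be a coloring that uses colors 1 and 2. Let $S=\kappa^{-1}\{1,3\}$, and let $a,b$ be the sizes of classes 3 and 4. The $\mathrm{Sym}(B)$-orbit of $e_\kappa$ spans $\mathrm{Ind}_Y^{\mathrm{Sym}(B)}(\Lambda^a\mathbb R^S\otimes\Lambda^b\mathbb R^{S'})$, which embeds in $R_S$ by (7).

For (a), we may assume that the given coloring $\kappa$ is nonconstant, and rename its colors so that it uses 1 and 2. The vectors $ge_\kappa$ with $g\in L$ are linearly independent, so they span the regular representation. For (b), use only colors 1 and 2. For (c), the bottom and top degrees of $\Lambda V_S\otimes\Lambda V_{S'}$ are the restrictions to $Y$ of the trivial and sign representations of $\mathrm{Sym}(B)$. By Frobenius reciprocity, $R_S$ contains both. ∎

### A.2 Several blocks

**Lemma A.3.** *Let $M\le N\le(S_d)^m$, and suppose that every coordinate projection of $M$ is a giant. Suppose also that $N=MN_\xi$ for every $\xi\in X^m$, whenever $X$ is one of the sets in Lemma A.2(b,c). Then $M=N$.*

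*Proof.* Let $M_0$ and $N_0$ be the intersections of $M$ and $N$ with $(A_d)^m$. The indices $[M:M_0]$ and $[N:N_0]$ are powers of 2. Both $M_0$ and $N_0$ contain the commutator subgroup of $M$, so they project onto each factor $A_d$.

Any subgroup of $(A_d)^m$ with this property has order a power of $|A_d|$. This follows by induction on $m$, because the kernel of forgetting the last coordinate is a normal subgroup of the simple group $A_d$. So $[N_0:M_0]$ is a power of $|A_d|$.

By Bertrand's postulate, there is a prime $p$ with $(d+1)/2<p\le d$. It is odd and divides $|A_d|$. Let $X$ be the set of $(p-1)$-subsets. Since $p-1$ and $d-p+1$ are both less than $p$, the order of a stabilizer $N_\xi$ is prime to $p$. The equality $N=MN_\xi$ shows that $p\nmid[N:M]$. Hence $p\nmid[N_0:M_0]$, and $M_0=N_0$.

Finally, take $X=S_d/A_d$. Then $N_\xi=N_0$, and so $N=MN_0=M$. ∎

*Proof of Theorem 4.1.* We use induction on $|\Omega|$, and may assume that $H\ne1$. The hypothesis implies that $K$ and $H$ have the same fixed vectors in every $H$-submodule of $T(\Omega)$.

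Choose an $H$-orbit $O$ with more than one point, and a minimal block $B\subseteq O$ with more than one point. We allow $B=O$. Let $\mathcal B$ be the set of translates of $B$. The group $L$ that the setwise stabilizer $H_B$ induces on $B$ is primitive. Identifying each block with $B$ by an element of $H$, we have

$$H\le(L\wr\mathrm{Sym}(\mathcal B))\times\mathrm{Sym}(\Omega\setminus O).$$

Let $\bar\Omega=\mathcal B\sqcup(\Omega\setminus O)$, which is smaller than $\Omega$. Let $N\le L^{\mathcal B}$ be the kernel of the action of $H$ on $\bar\Omega$. We claim that

$$H=KN_\xi\quad\text{for every admissible $L$-set $X$ and every }\xi\in X^{\mathcal B}.\tag{8}$$

To prove this, apply the embedding (6) in each block. Since it preserves parity, its tensor power commutes with the signed permutations of the blocks. We obtain an embedding of $H$-modules

$$T(\bar\Omega)\otimes\mathbb R[X^{\mathcal B}]\ \cong\ (W\otimes\mathbb R[X])^{\otimes\mathcal B}\otimes T(\Omega\setminus O)\ \hookrightarrow\ T(\Omega).$$

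For $J\le H$, the $J$-fixed space of the submodule $T(\bar\Omega)\otimes\mathbb R[H\xi]$ has dimension

$$\sum_\eta\dim T(\bar\Omega)^{J_\eta},$$

where $\eta$ runs over representatives of the $J$-orbits on $H\xi$. Every term is positive, because the constant coloring 1 gives a fixed vector.

For $J=H$, the only term is $\dim T(\bar\Omega)^{H_\xi}$. For $J=K$, one of the terms is $\dim T(\bar\Omega)^{K_\xi}$, which is at least as large. The two sums are equal, so $K$ is transitive on $H\xi$ and $T(\bar\Omega)^{K_\xi}=T(\bar\Omega)^{H_\xi}$. By induction, $K_\xi$ and $H_\xi$ induce the same group on $\bar\Omega$, which means that $H_\xi=K_\xi N_\xi$. Thus $H=KH_\xi=KN_\xi$, proving (8).

If $L$ is not a giant, its regular $L$-set is admissible, by the Seress–Dolfi theorem and Lemma A.2(a). For this set $N_\xi=1$, so $H=K$.

Now let $L$ be a giant. By Lemma A.2(b) and (8), we have $H=KN$, so we may assume that $N\ne1$. Since $N$ is normal in $H$ and $H$ is transitive on $\mathcal B$, the group $N$ induces a giant on every block. Put $M=K\cap N$. Intersecting (8) with $N$ gives $N=MN_\xi$, so $M$ and $N$ have the same orbits on $X^{\mathcal B}$ for every admissible $X$. Taking $X$ to be the set of 1-subsets, we see that $M$ is transitive on every block.

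Next we show that $M$ induces a giant on every block $C$. Let $T'(C)\subset T(C)$ be spanned by all colorings except the constant coloring 1. Extending colorings by color 1 makes $\bigoplus_{C\in\mathcal B}T'(C)$ an $H$-submodule of $T(\Omega)$. If $v\in T'(C)$ is fixed by $K_C$, then $\sum_{g\in K/K_C}gv$ is fixed by $K$, and hence by $H$. Its component in $T'(C)$ is $v$, so $v$ is fixed by $H_C$. Thus $T(C)^{K_C}=T(C)^{H_C}$, and by Lemma A.1 the group $K_C$ induces a giant on $C$. The group induced by $M$ is a nontrivial normal subgroup of it, and so is also a giant.

Lemma A.3 now gives $M=N$. Therefore $H=KN=K$. ∎

## B Proofs for the lower bound

We prove Theorem 5.1. Our graphs are a $\mathbb Z_q$ version of those of Cai et al. (1992), in the form used by Fürer (2001). Moving a twisted edge away from the chosen vertices is the standard way to analyze such graphs (see Dawar & Richerby, 2007). The additional ingredient is a pair of gadgets at the ends of a path, which couple the twist to $\chi$.

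### B.1 The graphs

Put $R=2^{3r+1}$ and $\ell=2(k+2)R$. The *base graph* has nodes $p_1,\dots,p_\ell$, $u_1,\dots,u_\ell$ and $s_1,\dots,s_{k-1}$. Its edges are the path edges $e_j=p_jp_{j+1}$ for $1\le j<\ell$, all edges $p_ju_j$, and all edges $u_js_i$. We also attach a half-edge $e_0$ to $p_1$ and a half-edge $e_\ell$ to $p_\ell$. Let $E(v)$ be the set of edges and half-edges at a node $v$, and let $\delta_e$ be the indicator vector of $e$.

The *fiber* of $v$ consists of the pairs $(v,a)$ with $a\in\mathbb Z_q^{E(v)}$ and $\sum_ea_e=0$. Given values $\tau_e\in\mathbb Z_q$ on the edges, we build a graph $G_\tau$ in four steps.

1. Take the union of the fibers. For each edge $e=vv'$, join $(v,a)$ to $(v',a')$ when $a_e+a'_e=\tau_e$.
2. For each $h\in H$, add a *left tag* $w_h^-$, adjacent to all $(p_1,a)$ with $a_{e_0}=\chi(h)$. Add a *right tag* $w_h^+$, adjacent to all $(p_\ell,a)$ with $a_{e_\ell}=-\chi(h)$. For each tag $w_h^\pm$ and each $i\in[k-1]$, add a *port* $w^\pm_{h,i}$, adjacent to the tag and to the whole fiber of $s_{h(i)}$.
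3. Divide these vertices into classes. The fiber of each $p_j$ and of each $u_j$ is a class, and the fibers of all the $s_i$ together form one class. For each sign, the tags form a class, and so do the ports of each index $i$. Number the classes from 1. For class $m$, add a *marker* adjacent to the whole class and to $m$ new leaves.
4. Add isolated vertices until there are $n$ vertices.

All the graphs $G_\tau$ have the same vertex set. Our two graphs are $G=G_0$ and $G'=G_{\delta_{e_1}}$.

**Lemma B.1.** *Some $(k+1)$-IGN separates $G$ and $G'$.*

*Proof.* The leaves added in step 3 are the only vertices of degree one. Hence each marker, and each class, is definable in counting logic with two variables. Consider the statement that there exist:

- vertices $x_1,\dots,x_{k-1}$ in the class of the $s_i$;
- a path $w^-,y_1,\dots,y_\ell,w^+$ from a left tag to a right tag, with $y_j$ in the fiber of $p_j$;
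- for each $j$, a vertex in the fiber of $u_j$ adjacent to $y_j$ and to all the $x_i$;
- for each sign and each $i$, a port of that sign and index adjacent to $w^\pm$ and to $x_i$.

After the $x_i$ are deleted, this pattern is a tree. It can therefore be described by reusing two further variables, for a total of $k+1$.

The statement holds in $G$: take the tags of the identity and the zero vector in every fiber. Suppose that it holds in $G_\tau$, with tags $w_h^-$ and $w_{h'}^+$. The ports force $x_i$ to lie in the fibers of both $s_{h(i)}$ and $s_{h'(i)}$, so $h=h'$. We have then chosen one vertex in each fiber, and the choices are adjacent along every base edge. Adding up all their coordinates gives

$$0=\sum_e\tau_e+\chi(h)-\chi(h).$$

This fails for $G'$. ∎

### B.2 Moving the twist

A *shift* $g$ assigns to each node $v$ a zero-sum vector $g_v\in\mathbb Z_q^{E(v)}$ that vanishes on the half-edges. It acts by $(v,a)\mapsto(v,a+g_v)$ and fixes the vertices outside the fibers. It is an isomorphism $G_\tau\to G_{\tau+\partial g}$, where $(\partial g)_e=(g_v)_e+(g_{v'})_e$ for $e=vv'$.

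We say that $g$ has *defect* $e$ if $\delta_e+\partial g=\delta_{e_1}$. In this case, as a map from $G$ to $G'$, it preserves adjacency and non-adjacency except between the two fibers at the ends of $e$. The identity has defect $e_1$. If two edges $e,e'$ meet at $v$, then adding $\delta_e-\delta_{e'}$ to $g_v$ moves the defect from $e$ to $e'$. This changes the map only on the fiber of $v$.

For a tuple $x$ of vertices, let $I(x)$ be the set of indices $i$ such that $x$ meets the fiber of $p_i$ or of $u_i$. A shift is *$Q$-far* from $x$ if its defect is a path edge $e_j$ with

$$|i-j|\ge Q\quad\text{for all }i\in I(x)\cup\{0,\ell\}.$$

We say that a tensor $X$ on $G$ and a tensor $X'$ on $G'$ *agree* if $X(x)=X'(gx)$ whenever $g$ is 2-far from $x$. The two adjacency matrices agree, and so do the equality tests.

**Lemma B.2.** *Let $E$ and $E'$ be the values on $G$ and $G'$ of an expression of depth at most $d$, in tensors that agree. Then $E(x)=E'(gx)$ whenever $g$ is $2^{d+1}$-far from $x$.*

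*Proof.* We use induction on the expression. The claim holds for entries and equality tests, and it is preserved by applying functions. Consider a sum $E(x)=\sum_zE_1(x,z)$. Put $Q=2^d$, so that $g$ is $2Q$-far from $x$, and let $e_j$ be its defect.

Partition the vertex set into the fibers and the remaining single vertices. For each part $P$, we choose a shift $g_P$. If $P$ is the fiber of $p_i$ or $u_i$, choose $j'\in\{j-Q,j+Q\}$ with $|j'-i|\ge Q$, and obtain $g_P$ by moving the defect along the path to $e_{j'}$. This changes $g$ only on fibers of nodes $p_m$ with $|m-j|\le Q$, and $x$ meets none of them. For all other parts, let $g_P=g$.

In every case, $g_Px=gx$, the shift $g_P$ permutes $P$, and it is $Q$-far from $(x,z)$ for all $z\in P$. By induction,

$$\sum_{z\in P}E_1(x,z)=\sum_{z\in P}E_1'(gx,g_Pz)=\sum_{z\in P}E_1'(gx,z).$$

Summing over the parts proves the claim. ∎

We call a $k$-tuple $x$ a *cut* if $x_i$ lies in the fiber of $s_i$ for every $i<k$, and $x_k$ lies in the fiber of some $p_m$. For $c\in\mathbb Z_q$, let $x^c$ be the cut obtained by adding $c(\delta_{e_{m-1}}-\delta_{e_m})$ to the vector of $x_k$.

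**Lemma B.3.** *Suppose that $\mu\vdash k$ does not carry $\chi$, and let $F'\in\mathcal F([\mu])$ be invariant under $\mathrm{Aut}(G')$. Then $F'(x^c)=F'(x)$ for every cut $x$ and every $c\in\mathbb Z_q$.*

*Proof.* Let $h\in H$. The automorphism $s_i\mapsto s_{h(i)}$ of the base graph acts on the fibers by relabeling coordinates. Follow it by adding $\chi(h)(\delta_{e_{j-1}}-\delta_{e_j})$ in the fiber of every $p_j$. Send $w^\pm_\eta$ to $w^\pm_{h\eta}$ and $w^\pm_{\eta,i}$ to $w^\pm_{h\eta,i}$, and fix all remaining vertices.

The resulting map $\tilde h$ is an automorphism of $G'$. Indeed, the two changes on each path edge cancel. The coordinates on $e_0$ and $e_\ell$ change by $\chi(h)$ and $-\chi(h)$, as the tags require. The port adjacencies and the classes are also preserved.

Write $x_i=(s_i,b^i)$ for $i<k$, where the coordinates of $b^i$ are indexed by $j\in[\ell]$. Define a shift $g$ by $g_{s_{h(i)}}=b^{h(i)}-b^i$, and give $g_{u_j}$ the entry $b^i_j-b_j^{h(i)}$ on the edge $u_js_{h(i)}$. Set all other entries to zero. The entries of each $g_{u_j}$ sum to zero and $\partial g=0$, so $g$ is also an automorphism of $G'$.

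The automorphism $g\tilde h$ maps the tuple $x^c$ to the reordered tuple $x^{c+\chi(h)}h$. By (2), the function $f(c)=F'(x^c)$ therefore satisfies

$$h f(c)=f(c+\chi(h))\qquad\text{for all }h\in H.$$

Its Fourier coefficients $\hat f(a)=\sum_c\omega^{-ac}f(c)$ satisfy $h\hat f(a)=\omega^{a\chi(h)}\hat f(a)$. The representation $[\mu]$ is defined over $\mathbb Q$, and for $a\ne0$ the character $\omega^{a\chi}$ is a Galois conjugate of $\omega^\chi$. Since $\mu$ does not carry $\chi$, we get $\hat f(a)=0$ for all $a\ne0$. Thus $f$ is constant. ∎

### B.3 Induction over the layers

*Proof of Theorem 5.1.* Consider a network of order $r$ that uses only irreducibles of level less than $k$, and irreducibles of level $k$ whose shapes do not carry $\chi$. By Lemma B.1, it suffices to show that it has the same output on $G$ and $G'$.

For each $t\ge1$, decompose $\mathcal U_t$ into irreducibles and embed each summand $\mathbf V_\mu$ in $\mathcal F([\mu])$. This replaces $X_t$ by a list of tensors, which we call its *components*. By complete reducibility, this embedding and its inverse on the image extend to equivariant linear maps between the full tensor spaces. Both are given by expressions of depth at most $r$. Hence every component of $X_{t+1}$ is an expression of depth at most $3r$ in $A$ and the components of $X_t$. For $t=0$, only $A$ is needed.

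We prove by induction on $t$ that the components on $G$ and $G'$ agree. Let $F,F'\in\mathcal F([\mu])$ be corresponding components of $X_{t+1}$. The induction hypothesis and Lemma B.2 give

$$F(x)=F'(g^*x)\quad\text{whenever $g^*$ is $R$-far from }x.\tag{9}$$

Let $x$ be an injective tuple of length $|\mu|\le k$, and let $g$ be 2-far from $x$, with defect $e_j$. We need to show that $F(x)=F'(gx)$.

The set $I(x)\cup\{0,\ell\}$ has at most $k+2$ elements, and each is at distance less than $R$ from $2R-1$ integers. Since $\ell=2(k+2)R$, some $j^*\in\{1,\dots,\ell-1\}$ is at distance at least $R$ from all of them. We obtain $g^*$ from $g$ by moving the defect to $e_{j^*}$. If $j=j^*$, then (9) already applies. Otherwise there are three cases.

1. *The tuple $x$ misses the fiber of some $s_i$.* Move the defect through $p_j,u_j,s_i,u_{j^*},p_{j^*}$. The tuple meets none of these fibers, so $g^*x=gx$ and (9) gives the claim.
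2. *The tuple $x$ misses the fibers of all the $p_m$.* Move the defect along the path. Again $g^*x=gx$.
3. *Neither of these holds.* Then $|\mu|=k$, and $x$ is a reordering of a cut. By (2), we may assume that it is a cut. Moving the defect along the path gives $g^*x=(gx)^c$ for some $c\in\{0,\pm1\}$. The network is equivariant, so $F'$ is invariant under $\mathrm{Aut}(G')$. By (9) and Lemma B.3, $F(x)=F'((gx)^c)=F'(gx)$.

This completes the induction. The output of the network is a scalar, and there is a shift that is 2-far from the empty tuple. So the outputs on $G$ and $G'$ are equal. ∎
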